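\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Risk}{Risk}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dM}{d_{\mathcal{M}}}
\newcommand{\dO}{d_{\Omega}}
\newcommand{\dl}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Cn}[1]{C_{\mathrm{#1}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf A Short Proof of the Risk Bounds for\\ Semi-supervised Fr\'echet Regression}
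\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qiu, Yu and Lin bounded the risk of Nadaraya--Watson and nearest neighbor Fr\'echet regression based on graph distances. Their features lie on a compact $q$-dimensional manifold. Their responses satisfy a variance inequality, an entropy bound and moment conditions, and have a $\beta$-H\"older conditional density. The resulting rate is $n^{-2\beta/(2\beta+q)}$, up to a term that vanishes rapidly as the unlabeled sample grows. We give a short, self-contained proof. The triangle inequality controls the bias and reduces the problem to a ball, one linear inequality controls the noise on that ball, and one counting argument serves both estimators. The proof needs only two moments of the response and no moment assumption on the estimator.
\end{abstract}

\section{Introduction}

Fr\'echet regression \citep{PM19} predicts a response in a metric space, such as a covariance matrix or a direction, by minimizing a weighted sum of squared distances. When the features lie on an unknown manifold, unlabeled features can help to choose the weights, because shortest paths through them approximate geodesics. \citet{MJN17} analyzed this idea for real responses. \citet{QYL24} extended it to metric responses with a Nadaraya--Watson (NW) estimator and a $k$-nearest neighbor (kNN) estimator. Their main result, Theorem~3.2 of that paper, gives both estimators a finite-sample risk bound governed by the dimension of the manifold.

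Their analysis adopts the framework of \citet{Sch22}, in which generic chaining and peeling give tail bounds that are then integrated. This framework asks for a response moment of order $\kappa>2/(2-\alpha)$, where $\alpha$ is an entropy exponent, and for a moment bound on the estimator itself. It is combined with the graph approximation theory of \citet{AL19}. The detailed proofs of \citet{QYL24} are in a supplement that was not available to us, so this description rests on their main text and on \citet{Sch22}.

More recently, \citet{Sch26} and \citet{IK26} bounded the error of weighted Fr\'echet means without any entropy condition. The former assumes an upper curvature bound on the response space. The latter assume a quadruple inequality and a variance inequality for every empirical distribution. The theorem of \citet{QYL24} assumes none of these, so those arguments do not cover it. \citet{SKK26} study a different semi-supervised estimator. We know of no other proof of the theorem in its full generality.

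In this paper we prove the theorem with nothing deeper than symmetrization and Khintchine's inequality. There are three simplifications. First, a single consequence of the triangle inequality, \eqref{eq:cs} below, bounds the bias. It also shows that leaving a fixed ball costs the estimator no more than the variance of a real weighted average, up to a constant. Large distances therefore need no empirical process theory, and both the higher moments and the assumption on the estimator drop out. Second, on that ball the entropy condition lets us cut any set into boundedly many pieces of half its diameter. The best constant $\Gamma$ in the required maximal inequality then satisfies an inequality of the form $\Gamma\le\sqrt2\,(u+\Gamma/2)$, which we solve. No chaining theorem is invoked, and no tail bound for the estimator is derived. Third, one exchangeability count bounds the NW variance, the chance of an empty window and, for $q\ge3$, the kNN radius. The graph distance is needed only up to a factor of two.

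Several ingredients are borrowed. The expression in \eqref{eq:cs} is twice the quasi-inner product of \citet{BN08}, and \citet{SKK26} use the same centering in Fr\'echet regression. Doubling conditions for barycenters appear in \citet{ALP20}. Keeping a negative quadratic term through symmetrization is the offset method of \citet{LRS15}. The proof of Lemma~\ref{lem:offset} is a compressed form of the classical ideas of chaining and peeling. The graph comparison follows \citet{BSLT00} and \citet{AL19}. Counting points in cells and passing to uniform order statistics are standard in local averaging \citep{GKKW02,BD15}.

Section~\ref{sec:setup} defines the estimators, Section~\ref{sec:main} states the assumptions and results, and Section~\ref{sec:disc} comments on the method. Complete proofs are in the supplementary materials at the end of the paper.

\textbf{Notations:} The letter $c$ is an absolute constant, not necessarily the same at each occurrence. A constant $c_*$ may also depend on the manifold $\M$, the kernel $K$, the exponent $\beta$ and, when \eqref{eq:g} is used, on $g$ and $\xi_0$. We write $S(x,t)$ for the closed geodesic ball in $\M$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{s}$ for the $L^s$ norm of a random variable.

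\section{Semi-supervised Fr\'echet regression}\label{sec:setup}

Let $(\Omega,\dO)$ be a metric space and $(X,Y)$ a random pair in $\R^p\times\Omega$. The support of the law $\nu_X$ of $X$ is a compact connected smooth $q$-dimensional submanifold $\M$, possibly with boundary or corners. Its geodesic distance is $\dM$ and its geodesic diameter is $\Delta$. The target is
\[
m_x=\argmin_{\omega\in\Omega}M(x,\omega),\qquad M(x,\omega)=\E\{\dO^2(Y,\omega)\mid X=x\}.
\]
The data are $n$ copies $(X_i,Y_i)$ of $(X,Y)$ and $m$ copies $X_{n+1},\dots,X_N$ of $X$, all independent, with $N=n+m$.

Given $x\in\M$ and $r>0$, join two of the points $x,X_1,\dots,X_N$ when their Euclidean distance is at most $r$, and give the edge that length. Let $d_G$ be the shortest-path distance in this graph, with the value $\infty$ between components. Both estimators are weighted Fr\'echet means,
\begin{equation}\label{eq:est}
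\hat m_x\in\argmin_{\omega\in\Omega}\sum_{i=1}^n w_i\,\dO^2(Y_i,\omega),\qquad w_i\ge0,\quad \sum_{i=1}^n w_i=1 .
\end{equation}
For the NW estimator $\hat m^{\mathrm{snw}}$, the weight $w_i$ is proportional to $K(d_G(x,X_i)/h)$. If all these kernel values vanish, we take $w_i=1/n$. For the kNN estimator $\hat m^{\mathrm{skn}}$, the $k$ labeled points nearest to $x$ in $d_G$ receive weight $1/k$, with ties broken by any rule depending only on the features. As usual, the minimizers are taken to exist and to be chosen measurably. The loss is measured by
\[
\Risk(\hat m)=\int\E\{\dO^2(\hat m_x,m_x)\}\,\nu_X(\dl x).
\]

\section{Nonasymptotic analysis}\label{sec:main}

The size of the response space enters through the functional of \citet{Tal14}.

\begin{definition}
For $\mathcal B\subset\Omega$, let
\[
\gamma_2(\mathcal B)=\inf\sup_{\omega\in\mathcal B}\sum_{j\ge0}2^{j/2}\diam A_j(\omega).
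\]
The infimum runs over successively finer partitions $\mathcal A_0=\{\mathcal B\},\mathcal A_1,\dots$ of $\mathcal B$ with $\#\mathcal A_j\le2^{2^j}$, and $A_j(\omega)$ is the cell of $\mathcal A_j$ containing $\omega$.
\end{definition}

We keep the numbering of the assumptions in \citet{QYL24}. Each constant $C_{\bullet}$ below is finite and at least $1$, except that $\Cn{SmD}$ need only be positive.

\begin{itemize}
\item[(A1)] $\dO^2(\omega,m_x)\le\Cn{Vlo}\{M(x,\omega)-M(x,m_x)\}$ for all $x\in\M$ and $\omega\in\Omega$.
\item[(A2)] For some $\alpha\in[1,2)$, every $\mathcal B\subset\Omega$ has $\gamma_2(\mathcal B)\le\Cn{Ent}\max\{\diam\mathcal B,(\diam\mathcal B)^\alpha\}$.
\item[(A3)] For some $\kappa>2/(2-\alpha)$ and all $x\in\M$, $\E\{\dO^\kappa(Y,m_x)\mid X=x\}\le\Cn{Mom}^\kappa$.
\item[(A4)] $K$ is nonincreasing on $[0,\infty)$, positive on $[0,1)$ and zero on $(1,\infty)$.
\item[(A5)] The set $\{m_x:x\in\M\}$ has diameter at most $\Cn{Len}$. Given $X=x$, the response has a density $\rho(\cdot\mid x)$ with respect to a probability measure $\mu$, where $\int\dO^2(y,m_{x_0})\,\mu(\dl y)\le\Cn{Int}$ for some $x_0\in\M$. There are $\beta\in(0,1]$ and a function $L$ with $\int L^2\,\dl\mu\le\Cn{SmD}^2$ such that, for $\mu$-almost every $y$,
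\[
|\rho(y\mid x)-\rho(y\mid x')|\le L(y)\,\dM^\beta(x,x')\qquad\text{for all }x,x'\in\M.
\]
\item[(A6)] With $H^2(\omega,\omega')=\int\{\dO(y,\omega)+\dO(y,\omega')\}^2\mu(\dl y)$, the estimator satisfies
\[
\E\{H^\kappa(\hat m_x,m_x)\mid X_1,\dots,X_N\}\le\Cn{Bom}^\kappa\qquad\text{for all }x\in\M.
\]
\item[(A7)] $\dM$ induces the Euclidean topology on $\M$. For some $\zeta>0$, every unit-speed shortest path in $\M$ has a $\zeta$-Lipschitz derivative.
\end{itemize}

The source uses $\beta$ for both the H\"older exponent and the curvature bound; we call the latter $\zeta$. By (A7) and compactness there is $\tau>0$ such that
\begin{equation}\label{eq:tau}
x,x'\in\M,\quad\|x-x'\|\le\tau\quad\Longrightarrow\quad\dM(x,x')\le\pi/\zeta ,
\end{equation}
as in \citet{AL19}. For kNN in low dimension, the source adds the condition that, for some $\xi_0>0$ and some function $g\ge0$,
\begin{equation}\label{eq:g}
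\nu_X(S(x,\xi))\ge g(x)\,\xi^q\quad(x\in\M,\ 0<\xi\le\xi_0),\qquad\int g^{-2/q}\,\dl\nu_X<\infty .
\end{equation}

Let $J^2=\sup_{x\in\M}\int\dO^2(y,m_x)\,\mu(\dl y)$, so that $J\le\Cn{Int}^{1/2}+\Cn{Len}$ by (A5). Put
\[
B=\Cn{Vlo}\Cn{SmD}J,\qquad V=\Cn{Vlo}\Cn{Ent}\Cn{Mom}^{\alpha},\qquad a_\epsilon=\inf_{x\in\M}\nu_X(S(x,\epsilon/3)).
\]

\begin{theorem}[Semi-supervised Fr\'echet regression]\label{thm:main}
In the setting of Section~\ref{sec:setup}, assume (A1), (A2), (A4), (A5), (A7), and the inequality in (A3) with $\kappa=2$. Let $0<4\epsilon\le r\le\tau$. Then $a_\epsilon>0$, and with $\eta_m=a_\epsilon^{-1}\exp(-ma_\epsilon)$ the following hold for all $n\ge1$ and $m\ge0$.
\begin{itemize}
\item For every $h>0$,
\[
\Risk(\hat m^{\mathrm{snw}})\le cB^2h^{2\beta}+c_*(V^2+\Cn{Len}^2)\Big\{\frac1{n\min(h,1)^q}+\eta_m\Big\}.
\]
\item If $q>2\beta$ (in particular if $q\ge3$), or if \eqref{eq:g} holds, then for $1\le k\le n$,
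\[
\Risk(\hat m^{\mathrm{skn}})\le c_*B^2(k/n)^{2\beta/q}+cV^2/k+cB^2\Delta^{2\beta}\eta_m .
\]
\end{itemize}
\end{theorem}

The bounds of the source follow by enlarging constants. To state them, write
\begin{align*}
C_1&=(\Cn{Vlo}\Cn{SmD}\Cn{Bom})^{\frac2{2-\alpha}},&
C_2&=(\Cn{Vlo}\Cn{Mom}\Cn{Len})^{\frac2{2-\alpha}},\\
C_3&=(\Cn{Vlo}\Cn{Mom}\Cn{Ent})^{\frac2{2-\alpha}},&
C_4&=(\Cn{Vlo}\Cn{SmD}\Cn{Bom}\Cn{Mom}\Cn{Len}\Cn{Ent})^{\frac2{2-\alpha}}.
\end{align*}

\begin{corollary}[Theorem 3.2 of Qiu, Yu and Lin]\label{cor:source}
Assume (A1)--(A7), with $\Cn{SmD}$ chosen at least $1$. Fix $\epsilon,\theta,c_0>0$ and $\lambda\in(0,1)$. For $4\epsilon\le r\le\tau$, put $\delta_1=(1+c_0r^2)^{-1}$ and $\delta_2=1+4\epsilon/r$. For all $m$ beyond a threshold that does not depend on $n$, $h$, $k$ or $r$,
\[
\Risk(\hat m^{\mathrm{snw}})\le cC_1\frac{h^{2\beta}}{\delta_1^{2\beta}}+c_*(C_2+C_3)\frac{\delta_2^q}{nh^q}+C_4\Delta^{2\beta}e^{-\theta m^\lambda},
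\]
and, if $q\ge3$ or \eqref{eq:g} holds,
\[
\Risk(\hat m^{\mathrm{skn}})\le c_*C_1\frac{(\delta_2/\delta_1)^{4\beta}}{\lfloor n/k\rfloor^{2\beta/q}}+\frac{cC_3}{k}+C_1\Delta^{2\beta}e^{-\theta m^\lambda}.
\]
With $h\asymp n^{-1/(2\beta+q)}$ and $k\asymp n^{2\beta/(2\beta+q)}$, both bounds are $O(n^{-2\beta/(2\beta+q)}+e^{-\theta m^\lambda})$.
\end{corollary}

\begin{remark}\label{rem:reading}
The printed statement in the source leaves some points open. We read them as follows.
\begin{itemize}
\item[(1)] We make explicit the dependence of constants on $\M$ and $K$. In the kNN part, we read ``$p<3$'' as $q<3$, and we restore in the last display the integral over $x$ that appears in the bound from which it is derived.
\item[(2)] The normalization $\Cn{SmD}\ge1$ is that of \citet{Sch22}. It excludes no model, and Theorem~\ref{thm:main} does not need it. It cannot simply be dropped from the corollary. Indeed, let $Y$ be a fair Bernoulli variable in $\Omega=[0,1]$, independent of $X$. Every $\Cn{SmD}>0$ is then admissible, so the NW bound could be made arbitrarily small by taking $h$ large and then $\Cn{SmD}$ small. Yet the risk is at least $1/(4n)$.
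\item[(3)] The main text of the source does not specify the NW estimator on an empty window. If equal weights are replaced by any rule obeying (A6), our proof gives Theorem~\ref{thm:main} with $\Cn{Bom}$ in place of $\Cn{Len}$, since $\dO\le H$.
\item[(4)] The source defines $\tau$ and $c_0$ in its supplement. If they are specified through the inequality $\delta_1\dM\le d_G$ rather than through \eqref{eq:tau}, that inequality replaces Lemma~\ref{lem:graph}(i) and the corollary follows in the same way.
\item[(5)] The source assumes no lower bound on the density of $X$, and we let the threshold for $m$ depend on $\epsilon$ and $\nu_X$. If $\nu_X(S(x,t))\ge at^q$ for some $a>0$, all $x$ and all $t\le1$, then $\epsilon$ may shrink with $m$. In that case $\epsilon\ge m^{(\lambda-1)/q}$ gives $a_\epsilon\ge3^{-q}am^{\lambda-1}$, so the corollary holds uniformly over such $\epsilon$ for any $\theta<3^{-q}a$.
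\end{itemize}
\end{remark}

\section{Discussion}\label{sec:disc}

The responses enter the proof only through Proposition~\ref{prop:mean}, which bounds the error of a weighted Fr\'echet mean in terms of two numbers: the largest distance from $x$ to a feature that receives weight, and $\sum_i w_i^2$. Under (A1), (A2), (A5) and the second moment bound, it applies to any nonnegative weights computed from the features, including those of the supervised NW and kNN estimators. The reduction to a ball uses the sign of the weights, so the argument does not extend as it stands to local linear Fr\'echet regression.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary materials}

\section{Weighted Fr\'echet means}

Throughout, $e_1,\dots,e_n$ are independent uniform signs, independent of everything else. We use Khintchine's inequality in the form $\|\sum_i e_iz_i\|_s\le(s\sum_i z_i^2)^{1/2}$, for real $z_i$ and $s\ge2$.

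\begin{lemma}\label{lem:offset}
Let $(T,d)$ be a bounded metric space, $o\in T$ and $D\ge2$. Suppose that every subset of $T$ can be partitioned into at most $2^D$ sets of at most half its diameter. Let $\phi_i:T\to\R$ be $\ell_i$-Lipschitz with $\phi_i(o)=0$, and put $Z=\sum_ie_i\phi_i$. Then
\[
\E\sup_{\omega\in T}\{Z(\omega)-d^2(\omega,o)\}\le800\,D\sum_i\ell_i^2 .
\]
\end{lemma}

\begin{proof}
The space $T$ is separable and $Z$ is continuous, so all suprema are measurable. Let $u=(2D\sum_i\ell_i^2)^{1/2}$, which we may assume positive. Khintchine's inequality gives $\|Z(\omega)-Z(\omega')\|_{2D}\le u\,d(\omega,\omega')$. Let $\Gamma$ be the least nonnegative constant such that
\[
\Big\|\sup_{\omega\in\mathcal B}|Z(\omega)-Z(\omega_0)|\Big\|_{2D}\le\Gamma\diam\mathcal B\qquad\text{whenever }\omega_0\in\mathcal B\subset T .
\]
It is finite, because $Z$ is $\sum_i\ell_i$-Lipschitz. Partition $\mathcal B$ into nonempty sets $\mathcal B_j$ as in the hypothesis and pick $\omega_j\in\mathcal B_j$. The supremum above is at most $\max_jQ_j$, where
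\[
Q_j=|Z(\omega_j)-Z(\omega_0)|+\sup_{\omega\in\mathcal B_j}|Z(\omega)-Z(\omega_j)|,\qquad\|Q_j\|_{2D}\le(u+\Gamma/2)\diam\mathcal B .
\]
There are at most $2^D$ indices, so $\|\max_jQ_j\|_{2D}\le(\sum_j\E Q_j^{2D})^{1/(2D)}\le\sqrt2\max_j\|Q_j\|_{2D}$. Hence $\Gamma\le\sqrt2\,(u+\Gamma/2)$, which gives $\Gamma\le5u$.

Put $t_0=10u$ and $Z^*(t)=\sup\{|Z(\omega)|:d(\omega,o)\le t\}$. Since $2D\ge4$, we have shown that $\|Z^*(t)\|_4\le t_0t$. For $\omega\in T$ and $t=\max\{d(\omega,o),t_0\}$,
\[
Z(\omega)-d^2(\omega,o)\le t_0^2+Z^*(t)-t^2\le t_0^2+\frac{Z^*(t)^4}{t^6}\le t_0^2+6\int_{t_0}^\infty\frac{Z^*(v)^4}{v^7}\,\dl v .
\]
The middle step follows by considering $Z^*(t)\le t^2$ and $Z^*(t)>t^2$ separately, and the last holds because $Z^*$ is nondecreasing. The right side does not depend on $\omega$, and its mean is at most $4t_0^2=800D\sum_i\ell_i^2$.
\end{proof}

\begin{proposition}\label{prop:mean}
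Assume (A1), (A2), (A5), and the inequality in (A3) with $\kappa=2$. Fix $x,x_1,\dots,x_n\in\M$, and let the $Y_i$ be independent with densities $\rho(\cdot\mid x_i)$. Let $\hat m_x$ satisfy \eqref{eq:est} with deterministic weights, and put $R=\max\{\dM(x,x_i):w_i>0\}$. Then
\begin{align}
\E\,\dO^2(\hat m_x,m_x)&\le64B^2R^{2\beta}+cV^2\sum_iw_i^2,\label{eq:bv}\\
\E\,\dO^2(\hat m_x,m_x)&\le4(\Cn{Mom}+\Cn{Len})^2.\label{eq:crude}
\end{align}
\end{proposition}

\begin{proof}
Discard the indices with $w_i=0$. Write $\hat m=\hat m_x$ and
\[
|y|=\dO(y,m_x),\qquad f_\omega(y)=|y|^2-\dO^2(y,\omega),\qquad W=\sum_iw_i|Y_i|,\qquad b=2BR^\beta .
\]
Squaring $\big||y|-|\omega|\big|\le\dO(y,\omega)\le|y|+|\omega|$ gives
\begin{equation}\label{eq:cs}
\big|f_\omega(y)+|\omega|^2\big|\le2|y||\omega| .
\end{equation}
By minimality, $\sum_iw_if_{\hat m}(Y_i)\ge0$. Together with \eqref{eq:cs}, this gives $|\hat m|\le2W$.

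\emph{Step 1: the bias.} A constant integrates to zero against a difference of densities, so
\[
\E f_\omega(Y_i)=\int f_\omega(y)\rho(y\mid x)\,\mu(\dl y)+\int\{f_\omega(y)+|\omega|^2\}\{\rho(y\mid x_i)-\rho(y\mid x)\}\,\mu(\dl y).
\]
The first integral is at most $-|\omega|^2/\Cn{Vlo}$ by (A1). The second is at most $2|\omega|J\Cn{SmD}R^\beta$ by \eqref{eq:cs}, (A5) and the Cauchy--Schwarz inequality. Thus
\begin{equation}\label{eq:drift}
\Cn{Vlo}\,\E f_\omega(Y_i)\le b|\omega|-|\omega|^2\qquad\text{for all }\omega\in\Omega .
\end{equation}
At $\omega=m_{x_i}$ the left side is nonnegative, so $|m_{x_i}|\le b$. Also $|m_{x_i}|\le\Cn{Len}$. Therefore each $|Y_i|$, and hence $W$, has $L^2$ norm at most $\Cn{Mom}+\min(b,\Cn{Len})$. Since $|\hat m|\le2W$, this proves \eqref{eq:crude}. If $b\ge\Cn{Mom}$, it also gives $\E|\hat m|^2\le16b^2$, which proves \eqref{eq:bv}. So assume $b<\Cn{Mom}$. Then $\E|Y_i|^2\le\sigma^2$ for all $i$, where $\sigma=2\Cn{Mom}$.

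\emph{Step 2: outside a ball.} Let $T=\{\omega:|\omega|\le4\sigma\}$. If $\hat m\notin T$, then $W>2\sigma\ge2\E W$, and so $|\hat m|\le2W\le4(W-\E W)$. By independence,
\begin{equation}\label{eq:out}
\E\big(|\hat m|^2\ind_{\{\hat m\notin T\}}\big)\le16\operatorname{Var}W\le16\sigma^2\sum_iw_i^2 .
\end{equation}

\emph{Step 3: inside the ball.} Put $\Lambda=\Cn{Ent}(8\sigma)^{\alpha-1}\ge1$. By (A2), $\gamma_2(\mathcal B)\le\Lambda\diam\mathcal B$ for every $\mathcal B\subset T$. Choose $D=2^j$ with $4\Lambda^2<D\le8\Lambda^2$. If $\diam\mathcal B>0$, then $\gamma_2(\mathcal B)<2^{j/2}\diam(\mathcal B)/2$. The $j$th partition of a nearly optimal sequence therefore has at most $2^D$ cells, each of diameter at most $\diam(\mathcal B)/2$. So $T$ satisfies the hypothesis of Lemma~\ref{lem:offset}.

Let $\phi_i(\omega)=4\Cn{Vlo}w_if_\omega(Y_i)$ and $\Xi(\omega)=\sum_i\{\phi_i(\omega)-\E\phi_i(\omega)\}$. Minimality and \eqref{eq:drift} give
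\[
0\le\sum_i\phi_i(\hat m)\le\Xi(\hat m)+4b|\hat m|-4|\hat m|^2\le\Xi(\hat m)+4b^2-3|\hat m|^2 .
\]
Since $\Xi(m_x)=0$, the supremum below is nonnegative, and we obtain
\begin{equation}\label{eq:in}
|\hat m|^2\ind_{\{\hat m\in T\}}\le4b^2+\sup_{\omega\in T}\{\Xi(\omega)-2|\omega|^2\}.
\end{equation}
Let $(\phi_i')$ be an independent copy of $(\phi_i)$. By Jensen's inequality and the symmetry of the independent differences $\phi_i-\phi_i'$,
\begin{align*}
\E\sup_{\omega\in T}\{\Xi(\omega)-2|\omega|^2\}
&\le\E\sup_{\omega\in T}\Big\{\sum_ie_i(\phi_i-\phi_i')(\omega)-2|\omega|^2\Big\}\\
&\le2\,\E\sup_{\omega\in T}\Big\{\sum_ie_i\phi_i(\omega)-|\omega|^2\Big\}.
\end{align*}
Each $\phi_i$ vanishes at $m_x$. Factoring a difference of squares shows that it is Lipschitz on $T$ with constant $\ell_i=8\Cn{Vlo}w_i(|Y_i|+4\sigma)$. By Lemma~\ref{lem:offset}, applied conditionally on the $Y_i$, the last display is at most
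\[
1600\,D\sum_i\E\ell_i^2\le c\,\Lambda^2\Cn{Vlo}^2\sigma^2\sum_iw_i^2\le cV^2\sum_iw_i^2 .
\]
Taking expectations in \eqref{eq:in} and adding \eqref{eq:out} proves \eqref{eq:bv}.
\end{proof}

\section{The features}

\begin{lemma}\label{lem:graph}
Assume (A7) and $0<4\epsilon\le r\le\tau$.
\begin{itemize}
\item[(i)] $\dM(x,X_i)\le2d_G(x,X_i)$ for all $x\in\M$ and all $i$.
\item[(ii)] We have $a_\epsilon>0$. There is an event $\mathcal E$ with $\PP(\mathcal E^c)\le\eta_m$ on which $d_G(x,X_i)\le2\dM(x,X_i)$ for all $x\in\M$ and all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $z,z'$ be adjacent, so that $l=\dM(z,z')\le\pi/\zeta$ by \eqref{eq:tau}. Take a unit-speed shortest path $\gamma:[-l/2,l/2]\to\M$ between them. By (A7),
\[
\langle\dot\gamma(t),\dot\gamma(0)\rangle=1-\tfrac12\|\dot\gamma(t)-\dot\gamma(0)\|^2\ge1-\tfrac12\zeta^2t^2 .
\]
Integration gives $\|z-z'\|\ge l(1-\zeta^2l^2/24)\ge l/2$. Now sum over the edges of a path.

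(ii) Finitely many balls of radius $\epsilon/6$ cover $\M$. Each has positive mass, because $\M$ is the support of $\nu_X$, and every ball of radius $\epsilon/3$ contains one of them. Thus $a_\epsilon>0$.

Take a maximal set of points of $\M$ with pairwise geodesic distances greater than $2\epsilon/3$. The balls of radius $\epsilon/3$ around them are disjoint, so there are at most $1/a_\epsilon$ of them. Let $\mathcal E$ be the event that each contains an unlabeled feature. Then $\PP(\mathcal E^c)\le a_\epsilon^{-1}(1-a_\epsilon)^m\le\eta_m$, and on $\mathcal E$ every point of $\M$ is within $\epsilon$ of a feature.

Suppose that $\mathcal E$ holds and $l=\dM(x,X_i)>0$. Cut a shortest path from $x$ to $X_i$ into $j=\lceil2l/r\rceil$ equal arcs, and move each of the $j-1$ interior cut points to a feature within distance $\epsilon$. Consecutive points are then at most $r/2+2\epsilon\le r$ apart. They form a path in the graph of length at most $l+2\epsilon(j-1)\le(1+4\epsilon/r)\,l\le2l$.
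\end{proof}

From now on $X\sim\nu_X$ is independent of the data. Let $n_t=\#\{i\le n:\dM(X,X_i)\le t\}$, and let $R_k$ be the $k$th smallest of the distances $\dM(X,X_i)$, $i\le n$.

\begin{lemma}\label{lem:count}
\begin{itemize}
\item[(i)] $\E\{1/(1+n_t)\}\le c_*/(nt^q)$ for $0<t\le\max(1,\Delta)$.
\item[(ii)] If $q>2\beta$ or \eqref{eq:g} holds, then $\E R_k^{2\beta}\le c_*(k/n)^{2\beta/q}$ for $1\le k\le n$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By compactness, $\M$ is a finite union of images of $[0,1]^q$ under maps that are Lipschitz for $\dM$. Subdividing the cubes and removing overlaps partitions $\M$ into at most $c_*t^{-q}$ Borel cells of geodesic diameter at most $t$. To each of the $n+1$ points $X,X_1,\dots,X_n$ attach the reciprocal of the number of these points in its cell. The reciprocals are identically distributed, and their sum is the number of occupied cells. So each has mean at most $c_*t^{-q}/(n+1)$. The one attached to $X$ is at least $1/(1+n_t)$.

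(ii) We have $R_k>t$ exactly when $1+n_t\le k$, and $R_k\le\Delta$ always. By (i) and Markov's inequality, $\PP(R_k>t)\le(t_1/t)^q$ for all $t>0$, where $t_1=(c_*k/n)^{1/q}$. If $q>2\beta$, it follows that
\[
\E R_k^{2\beta}\le t_1^{2\beta}+\int_{t_1}^\infty2\beta t^{2\beta-1}(t_1/t)^q\,\dl t=\frac{q}{q-2\beta}\,t_1^{2\beta}.
\]

Now assume \eqref{eq:g} instead. Condition on $X=x$, where $g(x)>0$ for $\nu_X$-almost every $x$, and put $\tilde g=g(x)\min(1,\xi_0/\Delta)^q$. The distribution function $F$ of $\dM(x,X_1)$ satisfies $F(t)\ge\tilde gt^q$ on $[0,\Delta]$ and $F(\Delta)=1$. Its quantile function therefore satisfies $F^{-1}(v)\le(v/\tilde g)^{1/q}$. Moreover $R_k$ has the law of $F^{-1}(U)$, where $U$ is the $k$th smallest of $n$ independent uniform variables on $[0,1]$, and
\[
\E U^2=\frac{k(k+1)}{(n+1)(n+2)}\le\frac{2k^2}{n^2}.
\]
Jensen's inequality gives $\E(R_k^2\mid X=x)\le\tilde g^{-2/q}(2k^2/n^2)^{1/q}$. Integrate over $x$ and use $\E R_k^{2\beta}\le(\E R_k^2)^\beta$.
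\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The risk equals $\E\,\dO^2(\hat m_X,m_X)$. Conditionally on $X,X_1,\dots,X_N$, the weights are fixed and Proposition~\ref{prop:mean} applies.

\emph{NW.} Put $t=\min(h,1)/4$ and $C_K=K(0)/K(1/2)$. Suppose first that some kernel value is positive. Then $R\le2h$ by Lemma~\ref{lem:graph}(i). On $\mathcal E$, at least $n_t$ labeled points satisfy $d_G(X,X_i)\le h/2$, so
\[
\sum_iw_i^2\le\max_iw_i\le\min(1,C_K/n_t)\le\frac{2C_K}{1+n_t}.
\]
Off $\mathcal E$ we still have $\sum_iw_i^2\le1$. In either situation we apply \eqref{eq:bv}. If instead all kernel values vanish, then $n_t=0$ or $\mathcal E$ fails, and we apply \eqref{eq:crude} with $\Cn{Mom}\le V$. In every case the conditional risk is at most
\[
cB^2h^{2\beta}+cC_K(V^2+\Cn{Len}^2)\Big(\frac1{1+n_t}+\ind_{\mathcal E^c}\Big).
\]
Take expectations and use Lemmas~\ref{lem:graph}(ii) and~\ref{lem:count}(i).

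\emph{kNN.} Here $\sum_iw_i^2=1/k$ and $R\le\Delta$. On $\mathcal E$, at least $k$ labeled points satisfy $d_G(X,X_i)\le2R_k$. The $k$ selected points then do so too, and Lemma~\ref{lem:graph}(i) gives $R\le4R_k$. By \eqref{eq:bv}, the conditional risk is at most
\[
cB^2\big(R_k^{2\beta}+\Delta^{2\beta}\ind_{\mathcal E^c}\big)+cV^2/k .
\]
Take expectations and use Lemmas~\ref{lem:graph}(ii) and~\ref{lem:count}(ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
Assumption (A3) implies its version with $\kappa=2$. Since $H^2(\omega,m_x)\ge\int\dO^2(y,m_x)\,\mu(\dl y)$ for every $\omega$, (A6) gives $J\le\Cn{Bom}$. As $2\le2\alpha\le2/(2-\alpha)$, we get
\[
B^2\le C_1,\qquad\Cn{Len}^2\le C_2\le C_4,\qquad V^2\le C_3\le C_4 .
\]
Also $\delta_1\le1\le\delta_2$, $k/n\le1/\lfloor n/k\rfloor$, and $\eta_m=o(e^{-\theta m^\lambda})$ as $m\to\infty$. Theorem~\ref{thm:main} now gives the kNN bound, and the NW bound for $h\le1$. For $h>1$, the inequality $\dO\le H$ and (A6) give $\Risk(\hat m^{\mathrm{snw}})\le\Cn{Bom}^2\le C_1h^{2\beta}$.
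\end{proof}

\end{document}
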